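\documentclass[reqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\xs}{x^\star}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A Short Proof of Berglund's Theorem on the\\
Control of Dynamic Hopf Bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berglund showed that a scalar feedback can remove the delay in the slow
passage through a Hopf bifurcation, so that nearby solutions move onto a new
branch of stable equilibria. We give a short proof of this theorem, with the
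same estimates. Like Berglund, we assume an analytic vector field, a
controllable critical mode and a generic drift of the equilibrium. His
nondegeneracy condition on the nonlinear terms is not needed. An explicit
state feedback makes one coordinate obey a cubic Li\'enard equation, in which
the drift appears as a force that the feedback can amplify. After an initial
transient, one differential inequality covers the whole passage. No center
manifold or normal form computation is used.
\end{abstract}

\noindent
\emph{2020 Mathematics Subject Classification.} 34E15, 34H20, 93D15.

\noindent
\emph{Key words and phrases.} Dynamic Hopf bifurcation, bifurcation delay,
feedback linearization, adiabatic invariant, Li\'enard equation.

\section{Introduction}

A device whose characteristics deteriorate slowly can be modelled by an
equation
\begin{equation}\label{in1}
\frac{\dd x}{\dd t}=f(x,\eps t),\qquad 0<\eps\ll1 .
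\end{equation}
Its state stays near an equilibrium $\xs(\lambda)$ of the frozen field
$f(\cdot,\lambda)$, $\lambda=\eps t$, while that equilibrium is linearly
stable. When stability is lost, one would like the state to give a harmless
warning.

At a supercritical pitchfork bifurcation this generically happens by itself,
since the state moves onto one of the new branches \cite{LS}. At a Hopf
bifurcation of an analytic system it does not. As Shishkova found in an
example \cite{Sh} and Neishtadt proved in general \cite{Ne1}, the state stays
near the unstable equilibrium while $\lambda$ advances by an amount of order
one. Oscillations then set in abruptly. See \cite{Ne2} for recent results on
the maximal length of this delay.

Berglund \cite{B1} proposed to restore the warning by a scalar feedback $u$
acting along a prescribed vector $b$. In the slow time $\tau=\eps t$, the
controlled system is
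\begin{equation}\label{in2}
\eps\frac{\dd x}{\dd\tau}=f(x,\tau)+b\,u(x,\tau).
\end{equation}
Under generic conditions on $f$ and $b$, recalled in Section~\ref{sec_res},
his main theorem provides a feedback for which nearby solutions follow a new
branch, at a distance of order $\sqrt\tau$ from $\xs(\tau)$, as soon as
$\tau\gg\eps^{2/3}$. Related accounts are \cite{BS,B2}; we know of no other
proof. The argument in \cite{B1} creates a double zero eigenvalue and reduces
the system to a perturbed cubic Li\'enard equation by center manifolds and
normal forms. It then treats three time intervals separately, using
time-dependent complex normal forms before and after the bifurcation and a
Hamiltonian approximation in between.

Our proof makes more use of the freedom in the choice of $u$, in two ways.
\begin{enumerate}
\item The control does not act on the first derivative of one critical
coordinate, but it acts on the second. We can therefore \emph{prescribe} a
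Li\'enard equation for this coordinate. This replaces the reductions and
makes one of Berglund's hypotheses unnecessary.
\item The drift of $\xs$ adds a force close to $R\eps$ to this equation, and
a gain in the feedback makes $R$ \emph{as large as we like}. The force
displaces the equilibrium to a branch without bifurcation. The relative
change of the frequency on this branch during one oscillation is $O(1/R)$,
even at $\tau=0$. One estimate of the action thus serves before, during and
after the bifurcation.
\end{enumerate}

The double zero eigenvalue, the cubic Li\'enard equation and the selection of
a branch by the drift are Berglund's ideas. He also measures the distance to
the displaced equilibrium in his middle interval \cite[Section~5.3]{B1}.
Prescribing the dynamics of an output is the standard method of input--output
linearization for minimum-phase systems \cite{BI,Is}; a related approach to
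autonomous Hopf bifurcations is taken in \cite{IGT}. Our main Lyapunov
function is built from the classical action, energy divided by frequency,
with the correction suggested by the Liouville--Green transformation
\cite[Chapter~6]{Ol}. Asymptotic studies of oscillators passing through a
pitchfork include \cite{Ha,Ma}. We include the stable variables by taking a
maximum of Lyapunov functions, as in \cite{JMW}. The proof itself relies only
on the inverse function theorem, Lyapunov's inner product for a stable
matrix, and Gronwall's inequality.

Section~\ref{sec_res} states the theorem. The feedback is constructed in
Section~\ref{sec_fb}, and the estimates are proved in Section~\ref{sec_sp}.
Section~\ref{sec_rem} compares the scope of the two proofs.

\section{The Setting and Main Result}\label{sec_res}

Let $b\in\R^n$ be given. We keep the numbering of the hypotheses in
\cite{B1}.

\begin{description}
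\item[(H1) Smoothness.] $f:\cD\times I\to\R^n$ is analytic, where $\cD$ and
$I$ are neighbourhoods of $0$ in $\R^n$ and $\R$.
\item[(H2) Hopf bifurcation.] $f(\cdot,\lambda)$ has a curve of equilibria
$\xs(\lambda)$ with $\xs(0)=0$. Two eigenvalues of
$\partial_xf(\xs(\lambda),\lambda)$ are
$a(\lambda)\pm\mathrm{i}\omega(\lambda)$, with $a(0)=0$, $a'(0)>0$ and
$\omega_0=\omega(0)\ne0$. The others lie in the open left half-plane.
\end{description}
Choose linear coordinates $x=(y,z_1,z_2)\in\R^{n-2}\times\R\times\R$ in which
\begin{equation}\label{lin}
\partial_xf(0,0)=
\begin{pmatrix}A_-&0&0\\0&0&\omega_0\\0&-\omega_0&0\end{pmatrix},
\end{equation}
where the spectrum of $A_-$ lies in the open left half-plane. Write
$f=(f_-,f_1,f_2)$ accordingly.
\begin{description}
\item[(H3) Controllability.] The component of $b$ in the $(z_1,z_2)$-plane is
nonzero.
\end{description}
Rotations and dilations of this plane preserve \eqref{lin}, so we arrange
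that $b=(b_-,0,1)$. In these coordinates, let
$\xs=(y^\star,z_1^\star,z_2^\star)$.
\begin{description}
\item[(H5) Drift.] $(z_2^\star)'(0)\neq0$.
\end{description}
Hypothesis (H4) of \cite{B1} restricts the quadratic and cubic terms of $f$.
We do not assume it, so the following statement contains
\cite[Theorem~2.1]{B1}.

\begin{theorem}\label{thm}
Under (H1), (H2), (H3) and (H5), one can find
\begin{itemize}
\item constants $T,M,\kappa>0$ and a neighbourhood $\cN\subset\cD$ of $0$,
\item an analytic feedback $u:\cN\times[-T,T]\to\R$ with
$u(\xs(\lambda),\lambda)=0$,
\item a curve $x_+:[0,T]\to\R^n$ of equilibria of $f+bu$, asymptotically
stable for $\lambda>0$, such that
$\|x_+(\lambda)-\xs(\lambda)\|/\sqrt\lambda$ has a finite nonzero limit as
$\lambda\to0+$,
\end{itemize}
for which the following holds. Given $\tau_0\in[-T,0)$, there are
$c_1,\eps_0>0$ such that, for $0<\eps<\eps_0$, every solution of \eqref{in2}
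with $x(\tau_0)\in\cN$ exists and remains in $\cN$ on $[\tau_0,T]$, and
\begin{subequations}
\begin{align}
\|x(\tau)-\xs(\tau)\|&\le M\frac{\eps}{|\tau|},
&\tau_0+c_1\eps|\ln\eps|\le\tau&\le-\eps^{2/3},\label{ta}\\
\|x(\tau)-\xs(\tau)\|&\le M\eps^{1/3},
&-\eps^{2/3}\le\tau&\le\eps^{2/3},\label{tb}\\
\|x(\tau)-x_+(\tau)\|&\le M\Bigl(\frac{\eps}{\tau}
+\frac{\eps^{1/2}}{\tau^{1/4}}e^{-\kappa\tau^2/\eps}\Bigr),
&\eps^{2/3}\le\tau&\le T.\label{tc}
\end{align}
\end{subequations}
\end{theorem}

The feedback depends on a number $R\ge100$, which is fixed in
Section~\ref{ssec_end}. To show that this choice is not circular, we
distinguish three kinds of constants, whose values may change from line to
line:
\begin{itemize}
\item $C$ is a numerical constant, independent of $R$ in particular;
\item $K$, and the constants implied by $O(\cdot)$, may depend on $f$, $b$
and $R$;
\item $K_0$ may depend on $\tau_0$ as well.
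\end{itemize}
None depends on $\eps$ or on the solution. ``Small $\eps$'' means
$\eps<\eps_0(f,b,R,\tau_0)$. A dot denotes
$\dd/\dd t=\eps\,\dd/\dd\tau$.

\section{Construction of the Feedback Control}\label{sec_fb}

\subsection{Definition of $u(x,\lambda)$}

Since \eqref{lin} is invertible, $\xs$ is analytic near $0$. Differentiating
$f_1(\xs(\lambda),\lambda)=0$ gives
$\partial_\lambda f_1(0,0)=-\omega_0(z_2^\star)'(0)$, which is nonzero by
(H5). Define the gain $k=R/\partial_\lambda f_1(0,0)$ and the following
functions of $(x,\lambda)$:
\[
\xi=k\bigl(z_1-z_1^\star(\lambda)\bigr),\qquad
\eta=kf_1(x,\lambda),\qquad
p=\xi^3-\lambda\xi,\qquad D=3\xi^2-\lambda .
\]
The feedback is
\begin{equation}\label{u}
u=-\frac{p+D\eta+(\partial_x\eta)f}{(\partial_x\eta)b}.
\end{equation}
The denominator equals $k\omega_0$ at the origin, so $u$ is analytic nearby.
It vanishes on $\xs(\lambda)$, because $\xi$, $\eta$ and $f$ do. Write
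$F=f+bu=(F_-,F_1,F_2)$. Then $F_1=f_1$, and
\begin{equation}\label{exact}
(\partial_x\xi)F=\eta,\qquad(\partial_x\eta)F=-p-D\eta .
\end{equation}
For frozen $\lambda$, the pair $(\xi,\eta)$ thus solves a Li\'enard equation
exactly.

\subsection{The Controlled System}

We complete $(\xi,\eta)$ to a system of coordinates by $\zeta=F_-(x,\lambda)$.
If $n=2$, all references to $\zeta$ are to be omitted.

\begin{lemma}\label{lem_coord}
There are $\rho\in(0,\frac14]$, $\gamma\in(0,1]$ and a Euclidean norm
$|\cdot|$ on $\R^{n-2}$ such that $(x,\lambda)\mapsto(\xi,\eta,\zeta,\lambda)$
is a diffeomorphism from a compact neighbourhood $\cU$ of the origin onto the
box $|\xi|,|\eta|,|\zeta|,|\lambda|\le\rho$, and such that solutions in $\cU$
of $\dot x=F(x,\tau)$, $\dot\tau=\eps\ge0$ satisfy
\begin{gather}
\dot\xi=\eta+O(\eps),\qquad\dot\eta=-p-D\eta+O(\eps),\label{first}\\
\ddot\xi+D\dot\xi+p=\eps(R+r),\qquad
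|r|\le K\bigl(|\xi|+|\eta|+|\zeta|+|\tau|+\eps\bigr),\label{second}\\
\frac{\dd}{\dd t}|\zeta|\le-2\gamma|\zeta|+K\bigl(|\eta|+|p|+\eps\bigr)
\qquad\text{where }\zeta\ne0.\label{zeta}
\end{gather}
\end{lemma}

\begin{proof}
At $\lambda=0$, \eqref{lin} and \eqref{u} give $u=\omega_0z_1+O(\|x\|^2)$, so
\begin{equation}\label{jac}
(\xi,\eta,\zeta)=(kz_1,\;k\omega_0z_2,\;A_-y+\omega_0b_-z_1)+O(\|x\|^2).
\end{equation}
The linear part is invertible, and the inverse function theorem provides the
coordinates. By \eqref{exact},
\[
\dot\xi=\eta-\eps k(z_1^\star)',\qquad
\dot\eta=-p-D\eta+\eps k\,\partial_\lambda f_1(x,\tau).
\]
This gives \eqref{first}, and also \eqref{second} with
\[
r=k\bigl[\partial_\lambda f_1(x,\tau)-\partial_\lambda f_1(0,0)
-D(z_1^\star)'-\eps(z_1^\star)''\bigr].
\]

Choose an inner product and $\gamma\in(0,1]$ with
$\langle A_-\zeta,\zeta\rangle\le-3\gamma|\zeta|^2$. We have $F_-=\zeta$ and
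$F_1=\eta/k$, and the second equation in \eqref{exact} can be solved for
$F_2$. Hence $\|F\|\le K(|\eta|+|p|+|\zeta|)$ near the origin. By
\eqref{jac},
\[
\dot\zeta=A_-\zeta+\frac{\omega_0}{k}b_-\eta
+\bigl[\partial_x\zeta(x,\tau)-\partial_x\zeta(0,0)\bigr]F+O(\eps).
\]
For small $\rho$, the third term has norm at most
$\gamma(|\eta|+|p|+|\zeta|)$, and \eqref{zeta} follows.
\end{proof}

Let $x=\chi(\xi,\eta,\zeta,\lambda)$ be the inverse map. It is Lipschitz on
the box, and $\chi(0,0,0,\lambda)=\xs(\lambda)$. We set
\[
x_+(\lambda)=\chi(\sqrt\lambda,0,0,\lambda).
\]
Then $(x_+(\lambda)-\xs(\lambda))/\sqrt\lambda\to\partial_\xi\chi(0)\ne0$ as
$\lambda\to0+$. At $x_+$ we have $\eta=p=0$ and $\zeta=0$, hence $F=0$. The
linearization there is block triangular. Its $(\xi,\eta)$-block has trace
$-2\lambda$ and determinant $2\lambda$, and its $\zeta$-block is stable by
\eqref{zeta}. So $x_+(\lambda)$ is asymptotically stable for small
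$\lambda>0$.

\subsection{An Invariant Neighbourhood}

The set $\cN$ must not shrink as $\tau_0\to0$, so we need a Lyapunov function
that remains strict at $\lambda=0$.

\begin{lemma}\label{lem_trap}
There is a compact neighbourhood $\cN$ of $0$ such that, for all sufficiently
small $T$, we have $\cN\times[-T,T]\subset\cU$ and the following holds. Every
solution of \eqref{in2} starting in $\cN$ at a time $\tau_0\in[-T,0)$ stays
in $\cN$ up to time $T$. Moreover, there is $c_0=c_0(\tau_0)>0$ such that,
for small $\eps$,
\begin{equation}\label{start}
|\xi|+|\eta|+|\zeta|\le K_0\eps
\qquad\text{at the time }\tau_1=\tau_0+c_0\eps|\ln\eps| .
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda\le0$, add the energies in the phase plane and in the Li\'enard
plane, together with a small correction:
\[
W=\tfrac12\eta^2+\tfrac12(\eta+p)^2+\tfrac12\xi^4-\lambda\xi^2-\xi\eta^3
\;\ge\;\tfrac14\eta^2+\tfrac12\xi^4+|\lambda|\xi^2 .
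\]
When $\eps=0$ we have $\dot\eta+\dot p=-p$. Since $|p|\le|\xi|D$ and
$|\xi|,|\eta|\le\frac14$,
\begin{equation}\label{W}
\dot W=-D\eta^2-p^2-\eta^4+3\xi\eta^2(p+D\eta)
\le-\tfrac12D\eta^2-p^2-\eta^4 .
\end{equation}
Using the coordinates at $\lambda=0$, define
$\cN=\{W\le\delta,\ |\zeta|\le\rho/2\}$. Take $\delta>0$ so small that
$|\xi|,|\eta|<\rho$ and $K(|\eta|+|p|)<\gamma\rho$ on $\cN$, with $K$ from
\eqref{zeta}. By \eqref{W} and \eqref{zeta}, the field $F(\cdot,0)$ points
strictly inward on both faces of $\cN$. By compactness, so does
$F(\cdot,\lambda)$ for $|\lambda|\le T$ if $T$ is small, and
$\cN\times[-T,T]\subset\cU$. Solutions therefore cannot leave $\cN$.

For $\tau\in[\tau_0,\tau_0/2]$ we have $D\ge|\tau_0|/2$ and
$|p|\ge|\tau_0\xi|/2$, and $W$ is comparable to $\xi^2+\eta^2$. By
\eqref{first}, taking $\eps>0$ adds at most $K\eps(|\xi|+|\eta|)$ to
\eqref{W}. Hence $\dot W\le-cW+K_0\eps^2$ on this interval, for some
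$c=c(\tau_0)>0$. It follows that $|\xi|+|\eta|\le K_0\eps$ from the time
$\tau_0+2c^{-1}\eps|\ln\eps|$ until $\tau_0/2$. By \eqref{zeta}, the same
bound holds for $|\zeta|$ after a further slow time
$\gamma^{-1}\eps|\ln\eps|$.
\end{proof}

We fix such a $T$, small enough that $5T\le\min\{\gamma,\rho^2\}$ and that
the curves $\xs$ and $x_+$ lie in $\cN$.

\section{Slow Passage Through the Bifurcation}\label{sec_sp}

From now on we consider a solution as in Lemma~\ref{lem_trap}, with $\eps$
small.

\subsection{The Displaced Equilibrium}

Define $q(\tau)>0$ and $\Om(\tau)>0$ by
\begin{equation}\label{q}
q^3-\tau q=R\eps,\qquad\Om^2=3q^2-\tau=2q^2+R\eps/q .
\end{equation}
Thus $q$ is the rest position of \eqref{second} with $r=0$ and $\tau$ frozen,
and $\Om$ is the undamped frequency there. The relation $\tau=q^2-R\eps/q$
shows that $q$ is unique, smooth and increasing on all of $\R$. Directly from
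\eqref{q},
\begin{gather}
q\le\Om,\qquad|\tau|\le\Om^2,\qquad R\eps\le\Om^3,\label{size}\\
q\le\frac{R\eps}{|\tau|}\quad(\tau<0),\qquad\qquad
0\le q-\sqrt\tau\le\frac{R\eps}{\tau}\quad(\tau>0).\label{close}
\end{gather}
On $[-T,T]$ we get $\Om^2\le3q(T)^2+T\le5T$ for small $\eps$. Hence
$\Om^2\le\gamma\le1$ and $q\le\rho$. Differentiation gives
$\dot q=\eps q\Om^{-2}$ and $\dot\Om=\eps(3q^2\Om^{-3}-\frac12\Om^{-1})$.
Differentiating once more and using $q\le\Om$, we find
\begin{equation}\label{der}
|\dot q|+|\dot\Om|\le C\eps\Om^{-1},\qquad
|\ddot q|+|\ddot\Om|\le C\eps^2\Om^{-3}.
\end{equation}

\subsection{A Differential Inequality}

Put $w=\xi-q$ and $P=qw^3+\frac14w^4$, and write $P_w=3qw^2+w^3$. Then
\begin{equation}\label{exp}
p=R\eps+\Om^2w+P_w,\qquad D=\Om^2+6qw+3w^2 .
\end{equation}
We introduce a corrected velocity $v$ and a quadratic energy $S$:
\[
\beta=\frac{\Om^2}{2}+\frac{\dot\Om}{2\Om},\qquad
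v=\dot w+\beta w,\qquad S=v^2+\Om^2w^2 .
\]
The term $\beta w$ distributes the effects of damping and of the changing
frequency equally between the two terms of $S$. By \eqref{size} and
\eqref{der}, $|\beta|\le C\Om$, so $|\dot w|\le C\sqrt S$.

We work on a time interval on which
\begin{equation}\label{B}
S\le\eps\Om\qquad\text{and}\qquad|\zeta|\le\Om .
\end{equation}
There $w^2\le\eps/\Om\le\Om^2/R$, so $|w|\le\Om/10$, and both $|2P|$ and
$|wP_w|$ are at most $S/3$. We can therefore define $Z\ge0$ by
\begin{equation}\label{Z}
Z^2=\frac{S+2P}{\Om},\qquad\text{and then}\qquad
\tfrac23S\le\Om Z^2\le\tfrac43S .
\end{equation}
The quantity $Z^2/2$ plays the role of the action. From
$\eta=\dot w+\dot q+O(\eps)$ and \eqref{exp}, we obtain
\begin{equation}\label{input}
|\eta|+|p|+\eps\le K(Z+\eps/\Om).
\end{equation}
By \eqref{zeta}, there is thus a constant $\theta=\theta(f,b,R)>0$ such that
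\begin{equation}\label{zeta2}
\frac{\dd}{\dd t}|\zeta|\le-\gamma|\zeta|
\qquad\text{whenever}\qquad\theta|\zeta|\ge Z+\eps/\Om .
\end{equation}
Our Lyapunov function is
\[
Y=\max\bigl\{Z,\ \theta|\zeta|-\eps/\Om\bigr\}.
\]

\begin{prop}\label{prop}
On any interval on which \eqref{B} holds, $Y$ is Lipschitz and, almost
everywhere,
\begin{equation}\label{key}
\dot Y\le-\tfrac18\Om^2Y+K\eps\Om^{1/2}+C\eps^2\Om^{-7/2}.
\end{equation}
\end{prop}

\begin{proof}
The function $Z$ is the length of the smooth vector
$\Om^{-1/2}\bigl(v,\,w(\Om^2+2qw+\frac12w^2)^{1/2}\bigr)$. So both entries of
the maximum are Lipschitz, and almost everywhere $\dot Y$ is the derivative
of an entry that attains it. Where $Y=0$ and $\dot Y$ exists, it vanishes.
Where the second entry attains the maximum, \eqref{zeta2} and \eqref{der}
give $\dot Y\le-\gamma Y+C\eps^2\Om^{-3}$. This implies \eqref{key}, since
$\Om^2\le\gamma\le1$. It remains to estimate $\dot Z$ where $Z>0$.

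\smallskip\noindent
\emph{Step 1: The equations for $w$ and $v$.}
Insert \eqref{exp} into \eqref{second}, and use
$\beta(\Om^2-\beta)=\frac14(\Om^4-\dot\Om^2/\Om^2)$. The result is
\begin{equation}\label{wv}
\dot w=v-\beta w,\qquad
\dot v=(\beta-\Om^2)v-\Om^2w-P_w+\tfrac14\Om^4w+h,
\end{equation}
where
\[
h=\eps r-D\dot q-(D-\Om^2)\dot w-\ddot q
+\Bigl(\dot\beta-\frac{\dot\Om^2}{4\Om^2}\Bigr)w .
\]
By \eqref{size}, \eqref{B} and \eqref{input}, each of
$|\xi|,|\eta|,|\zeta|,|\tau|,\eps$ is at most $K\Om$, so $|r|\le K\Om$.
Next, $|D\dot q|\le C\eps\Om$, and
$|(D-\Om^2)\dot w|\le C\Om|w|\sqrt S\le CS\le C\eps\Om$. By \eqref{der}, the
coefficient of $w$ in the last term is at most $C(\eps+\eps^2\Om^{-4})$ in
modulus. Together with $|w|\le\Om$ and the bound on $\ddot q$, this gives
\begin{equation}\label{h}
|h|\le K\eps\Om+C\eps^2\Om^{-3}.
\end{equation}

\smallskip\noindent
\emph{Step 2: The derivative of the action.}
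Differentiating $\Om Z^2=S+2P$ and substituting \eqref{wv} and the value of
$\beta$, we get
\begin{align*}
\Om Z\dot Z
&=v\dot v+(\Om^2w+P_w)\dot w+\Om\dot\Om w^2+\dot qw^3
-\frac{\dot\Om}{2\Om}(S+2P)\\
&=\Bigl[-\tfrac12\Om^2(S+wP_w)+\tfrac14\Om^4wv\Bigr]+hv
+\Bigl[\dot qw^3-\frac{\dot\Om}{2\Om}(2P+wP_w)\Bigr].
\end{align*}
Since $\Om|wv|\le S/2$ and $\Om\le1$, the first bracket is at most
\[
-\tfrac13\Om^2S+\tfrac18\Om^2S\le-\tfrac16\Om^2S\le-\tfrac18\Om^3Z^2 .
\]
The second bracket is at most $C\eps\Om^{-1}|w|^3\le C\eps^2\Om^{-3}\sqrt S$,
because $w^2\le\eps/\Om$ and $\Om|w|\le\sqrt S$. Finally,
$|v|\le\sqrt S\le2\Om^{1/2}Z$. Using \eqref{h} and dividing by $\Om Z$, we
obtain \eqref{key} for $Z$.
\end{proof}

\begin{cor}\label{cor}
Suppose that \eqref{B} holds on $[s,\tau]$, and let $d\ge0$ be the distance
from $0$ to this interval. Then, with a numerical constant $C_1$,
\begin{equation}\label{int}
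Y(\tau)\le Y(s)\exp\Bigl(-\frac1{8\eps}\int_s^\tau|\sigma|\,\dd\sigma\Bigr)
+\frac{K\eps}{(d+\eps^{1/2})^{3/4}}
+\frac{C_1\eps}{(d+(R\eps)^{2/3})^{3/4}} .
\end{equation}
\end{cor}

\begin{proof}
With $K$ from \eqref{key}, let $L=\max\{d^{1/2},(\eps/K)^{1/4}\}$. Since
$\Om\ge d^{1/2}$ on $[s,\tau]$, at each time either $\Om\ge L$ or
$K\Om^4\le\eps$. In both cases
\[
K\eps\Om^{1/2}\le K\eps L^{-3/2}\Om^2+\eps^2\Om^{-7/2}.
\]
So $\tilde Y=Y-8K\eps L^{-3/2}$, as a function of the slow time $\sigma$,
satisfies
\[
\frac{\dd\tilde Y}{\dd\sigma}\le-\frac{\Om^2}{8\eps}\tilde Y+C\eps\Om^{-7/2}.
\]
Apply Gronwall's inequality. By \eqref{size}, we have $\Om^2\ge|\sigma|$ and
\[
\int_s^\tau\Om^{-7/2}\,\dd\sigma
\le C\int_d^\infty\bigl(\sigma+(R\eps)^{2/3}\bigr)^{-7/4}\dd\sigma
\le C\bigl(d+(R\eps)^{2/3}\bigr)^{-3/4}.
\]
This yields the first and third terms of \eqref{int}. The second bounds
$8K\eps L^{-3/2}$.
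\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{ssec_end}

We now fix $R=\max\{100,\,16C_1^2\}$. This determines $u$, $x_+$, $\cN$ and
$T$, and only the three estimates remain to be proved.

At the time $\tau_1$ we have $\Om^2\ge|\tau_0|/2$. By \eqref{start},
\eqref{first}, \eqref{close} and \eqref{der}, also
$|w|+|\dot w|+|\zeta|\le K_0\eps$. So \eqref{B} holds strictly at $\tau_1$,
and $Y(\tau_1)\le K_0\eps$. As long as \eqref{B} persists, \eqref{int} with
$s=\tau_1$ and $d\ge0$ gives, for small $\eps$,
\begin{equation}\label{unif}
Y\le K_0\eps+K\eps^{5/8}+C_1R^{-1/2}\eps^{1/2}\le\tfrac12\eps^{1/2}.
\end{equation}
This implies $S\le\frac38\eps\Om$. Since $\Om\ge\eps^{1/3}$, it also implies
$|\zeta|\le2\theta^{-1}\eps^{1/2}\le\Om/2$ for small $\eps$. Equality is
therefore never reached in \eqref{B}. Hence \eqref{B} and \eqref{unif} hold
on all of $[\tau_1,T]$.

Since $\chi$ is Lipschitz, \eqref{Z}, \eqref{input} and the definition of $Y$
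give
\begin{equation}\label{track}
\|x(\tau)-\chi(q,0,0,\tau)\|\le K\bigl(|w|+|\eta|+|\zeta|\bigr)
\le K\bigl(\Om^{-1/2}Y+\eps\Om^{-1}\bigr).
\end{equation}
The point $\chi(q,0,0,\tau)$ lies within $Kq$ of $\xs(\tau)$ and, for
$\tau>0$, within $K(q-\sqrt\tau)$ of $x_+(\tau)$. The estimates can now be
read off.

\smallskip\noindent
\emph{Before the bifurcation.}
Let $c_1=c_0+8/|\tau_0|$ and $\tau_0+c_1\eps|\ln\eps|\le\tau<0$. Use
\eqref{int} with $s=\tau_1$ and $d=|\tau|$. Both $Y(\tau_1)$ and the
exponential are at most $\eps^{1/2}$, so $Y(\tau)\le K\eps|\tau|^{-3/4}$.
With $\Om\ge|\tau|^{1/2}$, \eqref{track} and \eqref{close} give \eqref{ta}.

\smallskip\noindent
\emph{During the bifurcation.}
By \eqref{unif} and $\Om\ge\eps^{1/3}$, the right-hand side of \eqref{track}
is at most $K\eps^{1/3}$. For $|\tau|\le\eps^{2/3}$, \eqref{close} gives
$q(\tau)\le q(\eps^{2/3})\le(1+R)\eps^{1/3}$. This proves \eqref{tb}.

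\smallskip\noindent
\emph{After the bifurcation.}
For $0<\tau\le T$, use \eqref{int} with $s=d=\tau/2$. By \eqref{unif},
\[
Y(\tau)\le\eps^{1/2}e^{-3\tau^2/(64\eps)}+K\eps\tau^{-3/4}.
\]
With $\Om\ge\tau^{1/2}$, \eqref{track} and \eqref{close} give \eqref{tc},
with $\kappa=3/64$.

\smallskip
No constant $K_0$ appears in these three bounds, so $M$ is independent of
$\tau_0$. \qed

\section{Scope of the Method}\label{sec_rem}

\begin{itemize}
\item \emph{Hypotheses.} Condition (H4) serves in \cite{B1} to stabilize the
origin at $\lambda=0$. Here this follows from \eqref{exact}, whatever the
nonlinear terms of $f$ are. We never used $a'(0)>0$ either, because the
feedback itself dictates how the critical eigenvalues move.

\item \emph{Form of the control.} Theorem~2.1 of \cite{B1} asserts the
existence of a smooth feedback, and \eqref{u} differs from the one
constructed there. Berglund's feedback is a cubic polynomial in two critical
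coordinates, whereas ours uses the whole state and the function $f$. We prove
nothing about imperfectly implemented controls.

\item \emph{General Li\'enard equations.} On the way to his main theorem,
Berglund treats a class of planar Li\'enard equations with a forcing
coefficient of any nonzero size \cite[Theorem~2.2]{B1}. Our proof bypasses
that intermediate result and does not reprove it. We need only one equation,
with $R$ large, and the feedback can always produce it.
\end{itemize}

\end{document}
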